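# Multi-agent deployment with agent-dependent broadcast delays: the worst-case delay margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ first-order agents that measure relative positions over a connected undirected weighted graph. One leader broadcasts its absolute error, and every agent feeds it back with the gain $K$. For a ring with equal weights and a common delay, Wei, Fridman, Selivanov and Johansson obtained stability conditions that do not involve $N$. We determine how far this extends when the agents receive the broadcast with different delays. On the ring with equal weights, the delay margin remains at least a constant times $1/K$. On general graphs it does not. For constant delays, the smallest margin over all graphs is $(\pi\sqrt2+o(1))/(K\sqrt{\ln N})$ as $N\to\infty$, and rings with unequal weights attain this value asymptotically. For arbitrary measurable time-varying delays, the smallest margin has the same order.

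## I. Introduction

Relative measurements fix a formation only up to a translation. In [1], the translation is removed by a leader that sends its absolute error to all agents. The agents form a ring with equal weights and share one time-varying delay. The closed loop is approximated by a heat equation, so the resulting conditions are independent of the number of agents.

In a real broadcast, different agents hold packets of different ages. The weights may also differ, and the graph need not be a ring. It is natural to expect that a size-independent delay bound survives these changes, since the undelayed loop is stable on every connected undirected graph. We show that it does not, and we find the rate at which it is lost.

We first review related work. Margins for consensus with non-uniform delays on the edges are given in [2]. Broadcast delays affect the string stability of platoons [3], [4], and synchronized updates are proposed in [3] as a remedy. In our problem the edges have no delay, and stability itself is lost.

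The analysis rests on the maximum norm $M$ of $\omega(\mathrm i\omega I+L)^{-1}$, where $L$ is the graph Laplacian. The $\ell^p$ sector estimate of Liskevich and Perelmuter [5], with $p=2\ln N$, gives $M\le(1+o(1))\sqrt{(e/2)\ln N}$. Crouzeix and Thomée [6] obtained logarithmic bounds of this kind for irregular meshes. Thus the order of the upper bound on $M$ is known. Time-varying delays call for a maximal regularity estimate instead. The $L^p$ constants in [7] grow linearly in $p$, which leads to a margin of order $1/\ln N$ only.

The contributions are as follows. All of them concern connected undirected graphs, one leader and a common gain $K$.

1. The largest value of $M$ is $\sqrt{\frac12\ln N}+O(1)$, and an explicit weighted path attains it up to the $O(1)$ term.
2. For constant delays, the worst-case margin is $(\pi\sqrt2+o(1))/(K\sqrt{\ln N})$, over all graphs and also over weighted rings.
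3. For time-varying delays, every graph has a margin of at least $c_0/(K\sqrt{\ln N})$, where $c_0>0$ is absolute. The ring with equal weights has a margin of at least $c_0/K$.

We work with the agents' equations for each $N$, without a continuum approximation. The results concern stability and do not prescribe a decay rate.

Section II collects two lemmas, and Section III states the problem. Constant and time-varying delays are treated in Sections IV and V. Section VI gives an example with equal weights, and Section VII concludes.

**Notations.** The imaginary unit is $\mathrm i$, the first coordinate vector is $\delta_1$, and $\mathbf 1=(1,\dots,1)^\top$. Products and quotients of vectors are entrywise. The $\ell^p$ norm is $\|\cdot\|_p$, the $L^2(0,\infty)$ norm is $\|\cdot\|$, and $x_+=\max(x,0)$. For weights $c_{jk}=c_{kj}\ge0$ we write
$$
(Lv)_j=\sum_kc_{jk}(v_j-v_k),\qquad \sum_E a_{jk}=\sum_{j<k}c_{jk}a_{jk}.
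$$
Hence $v^\top Lw=\sum_E(v_j-v_k)(w_j-w_k)$. The letter $C$ denotes absolute constants that may change from line to line.

## II. Preliminaries

**Lemma 1** ([8, Chapter 1]). *A linear retarded equation with finitely many constant delays is exponentially stable if and only if all its characteristic roots have negative real parts. When the delays vary continuously in $[0,\infty)$, stability can be lost only through a root on the imaginary axis.*

**Lemma 2.** *Fix $\lambda>0$ and set*
$$
f(x)=\sqrt{\tfrac34+\tfrac12\ln\max(x/\lambda,1)},\qquad g(x)=(1-\lambda/x)_+,\quad g(0)=0 .
$$
*For $x\ge y\ge0$ let*
$$
X=(x-y)(f(x)-f(y)),\quad Y=xf(y)+yf(x),\quad G=yg(x)-xg(y).
$$
*Then $|G\sin\varphi|\le X+Y(1-\cos\varphi)$ for all real $\varphi$.*

*Proof.* Since $\sin^2\varphi\le2(1-\cos\varphi)$, it suffices to prove $G^2\le2XY$. If $x\le\lambda$ or $x=y$, then $G=0$.

Let $x>y\ge\lambda$. Then $G=(y-x)(1-\lambda/x-\lambda/y)$, so $|G|\le x-y$. Put $t=\ln(x/y)$ and $\kappa=f(y)/(f(x)+f(y))$. We have
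$$
2XY=(x-y)\,t\,\big(y+\kappa(x-y)\big).
$$
This is at least $(x-y)^2$ if $\kappa\ge 1/t-1/(e^t-1)$. Now $f(x)/f(y)\le\sqrt{1+2t/3}\le1+t/3$, so $\kappa\ge3/(6+t)$. Finally, $3/(6+t)\ge1/t-1/(e^t-1)$ because
$$
(6-2t)(e^t-1)=6t+t^2+\sum_{m\ge3}\frac{6-2m}{m!}t^m\le t(6+t).
$$

If $y<\lambda<x$, compare with the pair $(x,\lambda)$. Passing from $\lambda$ to $y$ multiplies $G$ by $y/\lambda$ and $Y$ by at least $y/\lambda$, and it does not decrease $X$. ∎

## III. Problem formulation

Let $N\ge2$ agents with positions $\xi_j$ and targets $\gamma_j$ be connected by an undirected weighted graph. Agent 1 is the leader. The protocol is
$$
\dot\xi_j=\sum_kc_{jk}\big[(\xi_k-\xi_j)-(\gamma_k-\gamma_j)\big]-K\big(\xi_1(t-\tau_j(t))-\gamma_1\big),
$$
where $K>0$ and $0\le\tau_j(t)\le\tau_M$. The coordinates decouple, so we take the errors $e_j=\xi_j-\gamma_j$ to be scalar:
$$
\dot e_j(t)=-(Le(t))_j-Ke_1(t-\tau_j(t)). \tag{1}
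$$
Initial histories are continuous. The setting of [1] is the ring with all weights equal to $a(N/2\pi)^2$ and $\tau_1=\dots=\tau_N$.

Let $\tau_{\rm c}(L)$ be the supremum of the $\tau_M$ for which (1) is exponentially stable for all constant delays in $[0,\tau_M]$. Define $\tau_{\rm v}(L)$ in the same way for all measurable delays. Clearly $\tau_{\rm v}\le\tau_{\rm c}$.

**Remark 1.** With a common constant delay $\tau$, the characteristic function is
$$
(s+Ke^{-s\tau})\prod_{k\ge2}(s+\lambda_k),
$$
where the $\lambda_k$ are the positive eigenvalues of $L$. This follows by splitting off the invariant direction $\mathbf 1$. Hence every connected graph tolerates a common constant delay with $K\tau<\pi/2$. In particular, $-(L+K\mathbf 1\delta_1^\top)$ is Hurwitz.

## IV. Deployment under constant delays

**Theorem 3.** *Every connected undirected weighted graph on $N$ vertices satisfies*
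$$
K\tau_{\rm c}(L)\ge\frac{\pi}{\sqrt{\frac12\ln N}+C}. \tag{2}
$$
*Conversely, for every $\eta>0$, all sufficiently large $N$ and every $K>0$, there are a ring with positive weights and constant delays satisfying*
$$
0\le K\tau_j\le\frac{(1+\eta)\pi\sqrt2}{\sqrt{\ln N}}
$$
*for which (1) has an exponentially growing solution. Thus*
$$
\inf_L K\tau_{\rm c}(L)=\frac{\pi\sqrt2+o(1)}{\sqrt{\ln N}},
$$
*whether the infimum is over all such graphs or only over weighted rings.*

For $\operatorname{Re}s\ge0$, $s\ne0$, put $u(s)=(sI+L)^{-1}\delta_1$. Then $\sum_ju_j(s)=1/s$. The characteristic function of (1) equals
$$
\det(sI+L)\Big(1+K\sum_ju_j(s)e^{-s\tau_j}\Big).
$$
Therefore $s$ is a root if and only if
$$
Z(s):=\sum_ju_j(s)(1-e^{-s\tau_j})=\frac1K+\frac1s. \tag{3}
$$

For $\omega>0$ write $u_j(\mathrm i\omega)=\rho_je^{\mathrm i\theta_j}$, with $\theta_j$ arbitrary when $\rho_j=0$. Define
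$$
M=M(L,\omega)=\omega\sum_j\rho_j .
$$
Note that $M(\omega L,\omega)=M(L,1)$. Let $\varphi_{jk}\in[-\pi,\pi]$ be congruent to $\theta_k-\theta_j$ modulo $2\pi$. As in Kato's inequality, multiply row $j$ of $(\mathrm i\omega I+L)u=\delta_1$ by $e^{-\mathrm i\theta_j}$. The real and imaginary parts are
$$
\sum_kc_{jk}(\rho_j-\rho_k\cos\varphi_{jk})=(\delta_1)_j\cos\theta_1, \tag{4}
$$
$$
\omega\rho_j+(\delta_1)_j\sin\theta_1=\sum_kc_{jk}\rho_k\sin\varphi_{jk}. \tag{5}
$$

**Lemma 4.** *For all $L$ and $\omega>0$,*
$$
M\le1+\sqrt{\tfrac12\ln N+\tfrac74}.
$$
*For every $\omega>0$ there is a weighted path with $M>\sqrt{\frac12\ln N}$. For $N\ge3$ there is also such a ring with positive weights.*

*Proof.* We may take $\omega=1$. Then $\rho_j\le1$, since $L$ is symmetric. Use Lemma 2 with $\lambda=1/N$, and put $f_j=f(\rho_j)$, $g_j=g(\rho_j)$. Summing (5) against $g_j$ and (4) against $f_j$ gives
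$$
\sum_j(\rho_j-\lambda)_++g_1\sin\theta_1=\sum_E(\rho_kg_j-\rho_jg_k)\sin\varphi_{jk},
$$
$$
f_1\cos\theta_1=\sum_E\big[(\rho_j-\rho_k)(f_j-f_k)+(\rho_jf_k+\rho_kf_j)(1-\cos\varphi_{jk})\big].
$$
By Lemma 2, the first edge sum is at most the second. Hence
$$
M\le N\lambda+f_1\cos\theta_1-g_1\sin\theta_1\le1+\sqrt{f_1^2+1}.
$$
Since $f_1^2\le\frac34+\frac12\ln N$, the upper bound follows.

We construct the path $1,2,\dots,N$ from its far end. Set $J_N=0$ and $v_N=1/N$. For $k=N,\dots,1$, define
$$
J_{k-1}=J_k+\mathrm iv_k .
$$
If $k>1$, choose $r_{k-1}>0$ so that
$$
v_{k-1}=v_k+r_{k-1}J_{k-1}\quad\text{has modulus }\frac1{k-1}.
$$
These definitions give
$$
\operatorname{Im}(J_{k-1}\bar v_{k-1})=\operatorname{Im}(J_{k-1}\bar v_k)=\operatorname{Im}(J_k\bar v_k)+k^{-2}.
$$
By induction, $\operatorname{Im}(J_k\bar v_k)=\sum_{j=k+1}^Nj^{-2}$. In particular $J_{k-1}\ne0$, so $r_{k-1}$ exists by the intermediate value theorem.

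With the weights $c_{k,k+1}=1/r_k$ we have $(\mathrm iI+L)v=J_0\delta_1$. Moreover,
$$
|J_{k-1}|^2-|J_k|^2=2\sum_{j=k+1}^Nj^{-2}+k^{-2}.
$$
Summing over $k$, and writing $h_N=\sum_{j\le N}1/j$, we obtain
$$
|J_0|^2=\sum_{j=1}^N\frac{2j-1}{j^2}<2h_N .
$$
Therefore $M=h_N/|J_0|>\sqrt{h_N/2}>\sqrt{\frac12\ln N}$. By continuity, this persists when the path is closed by an edge of small positive weight. ∎

The next lemma shows that, on every graph, a large $M$ forces the phases to be nearly equidistributed. This is the source of the factor $\pi$ in Theorem 3.

**Lemma 5.** *If $g$ is a $2\pi$-periodic Lipschitz function with mean $\bar g$, then*
$$
\Big|\omega\sum_j\rho_jg(\theta_j)-M\bar g\Big|\le C\operatorname{Lip}(g).
$$

*Proof.* We may assume that $g$ is real, $\bar g=0$ and $\operatorname{Lip}(g)\le1$. Let $G(\theta)=\int_0^\theta g$. It is periodic, and $|g|,|G|\le C$. Put $g_j=g(\theta_j)$ and $G_j=G(\theta_j)$.

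Sum (4) against $G_j$ and (5) against $g_j$, and use $c_{jk}=c_{kj}$. Subtracting the two sums gives
$$
G_1\cos\theta_1-g_1\sin\theta_1-\omega\sum_j\rho_jg_j
=\sum_{j,k}c_{jk}\rho_k\big(G_k-G_j\cos\varphi_{jk}-g_j\sin\varphi_{jk}\big).
$$
By Taylor's formula, the bracket has modulus at most $C\varphi_{jk}^2$, and hence at most $C(1-\cos\varphi_{jk})$. Summing (4) over $j$ gives
$$
\sum_{j,k}c_{jk}\rho_k(1-\cos\varphi_{jk})=\cos\theta_1\le1,
$$
which completes the proof. ∎

**Lemma 6.** *For each $\varepsilon\in(0,1/\pi)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $\omega\tau_M\le\varepsilon$ and*
$$
\tau_M\Big[\Big(\frac1\pi-\varepsilon\Big)M(L,\omega)-C_\varepsilon\Big]>\Big|\frac1K+\frac1{\mathrm i\omega}\Big|, \tag{6}
$$
*then (1) has an exponentially growing solution for some constant delays in $[0,\tau_M]$.*

*Proof.* Approximating the indicator of $\{\cos\theta>0\}$, choose an even periodic Lipschitz function $\psi$ with values in $[0,1]$ and
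$$
\kappa:=\frac1{2\pi}\int_{-\pi}^\pi\psi(\theta)\cos\theta\,d\theta\ge\frac1\pi-\frac\varepsilon2 .
$$
To each point $re^{\mathrm i\alpha}$ of the closed unit disc assign the delays $\tau_j=r\tau_M\psi(\theta_j-\alpha)$. They depend continuously on the point.

Let $r=1$. Use $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$, and apply Lemma 5 to $e^{\mathrm i\theta}\psi(\theta-\alpha)$. This gives
$$
\big|Z(\mathrm i\omega)-\mathrm i\tau_M\kappa Me^{\mathrm i\alpha}\big|\le\tau_M(\varepsilon M/2+C_\varepsilon).
$$
By (6), the inequality
$$
\Big|Z(s)-\frac1K-\frac1s-\mathrm i\tau_M\kappa Me^{\mathrm i\alpha}\Big|<\tau_M\kappa M
$$
holds for all $\alpha$ at $s=\mathrm i\omega$. By continuity, it also holds at $s=\sigma+\mathrm i\omega$ for a small $\sigma>0$, with the same family of delays.

For this $s$, the function $Z(s)-1/K-1/s$ has winding number one on the boundary of the disc. It therefore vanishes at some point of the disc. At that point (3) holds with $\operatorname{Re}s>0$. ∎

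*Proof of Theorem 3.* Apply Lemma 5 to $(\cos(\theta-\alpha))_+$, whose mean is $1/\pi$. For every set $A$ of agents,
$$
\Big|\omega\sum_{j\in A}u_j(\mathrm i\omega)\Big|=\max_\alpha\ \omega\sum_{j\in A}\rho_j\cos(\theta_j-\alpha)\le\frac M\pi+C .
$$
Since
$$
Z(\mathrm i\omega)=\mathrm i\int_0^{\tau_M}e^{-\mathrm i\omega r}\,\omega\sum_{j:\,\tau_j>r}u_j(\mathrm i\omega)\,dr,
$$
we obtain $|Z(\mathrm i\omega)|\le\tau_M(M/\pi+C)$. The right side of (3) has modulus at least $1/K$ on the imaginary axis.

By Lemma 4, there is thus no nonzero imaginary root when $K\tau_M$ is below the right side of (2). By Remark 1, zero is never a root, and the undelayed system is stable. Shrinking all delays to zero and applying Lemma 1 proves (2).

For the converse, set
$$
\omega=K(\ln N)^{1/4},\qquad \tau_M=\frac{(1+\eta)\pi\sqrt2}{K\sqrt{\ln N}},
$$
and take the ring of Lemma 4. As $N\to\infty$, we have $\omega\tau_M\to0$, and $K$ times the right side of (6) tends to $1$. Also, $K$ times the left side is at least $(1+\eta)(1-\pi\varepsilon)-o(1)$. For small $\varepsilon$ and large $N$, Lemma 6 applies. ∎

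**Remark 2.** A fixed filter at the leader does not remove the obstruction. If $K$ is replaced by a nonzero proper rational function $K(s)$, only the right side of (3) changes, to $1/K(s)+1/s$. Fix $\omega>0$ with $K(\mathrm i\omega)$ finite and nonzero. The proof of Lemma 6 then gives unstable rings with delays $O(1/\sqrt{\ln N})$.

## V. Deployment under time-varying delays

**Theorem 7.** *There is an absolute constant $c_0>0$ such that the following hold.*

*(i) Every connected undirected weighted graph on $N$ vertices satisfies $K\tau_{\rm v}(L)\ge c_0/\sqrt{\ln N}$.*

*(ii) Every ring with equal weights satisfies $K\tau_{\rm v}(L)\ge c_0$.*

*By Theorem 3, the order in (i) is optimal.*

The proof uses the heat kernel seen from the leader and its entropy:
$$
p(t)=e^{-tL}\delta_1,\qquad H(t)=-\sum_jp_j(t)\ln p_j(t).
$$
For $t>0$, $p(t)$ is a strictly positive probability vector, and $0\le H\le\ln N$. Put
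$$
\Delta(t)=H(t)-H(t/4),\qquad B(t)=1+t\|\dot p(t)\|_1+t^2\|\ddot p(t)\|_1 .
$$
Bounding differences of heat kernels by entropy increments is an idea from random walk theory [9], [10]. We need a version for two time derivatives.

**Lemma 8.** *For $t>0$, with $\Delta=\Delta(t)$,*
$$
t\|\dot p(t)\|_1\le\sqrt{8\Delta},\qquad t^2\|\ddot p(t)\|_1\le4\Delta+\sqrt{8\Delta}.
$$
*In particular, $B\le C(1+\Delta)$.*

*Proof.* Define
$$
q=\dot p,\quad h=\frac qp,\quad w=\frac{q^2}p,\quad F=\sum_jw_j,\quad P=\sum_E\frac{(p_j-p_k)^2}{p_j+p_k}.
$$
Here $F>0$, because $q=-e^{-tL}L\delta_1\neq0$. We have $\dot H=\sum_E(p_j-p_k)\ln(p_j/p_k)\ge2P$, so $\int_{t/4}^tP\le\Delta/2$. Direct differentiation gives
$$
\dot w=-Lw-m,\qquad m_j=\sum_kc_{jk}p_k(h_j-h_k)^2,
$$
and hence
$$
-\dot F=\sum_jm_j=\sum_E(p_j+p_k)(h_j-h_k)^2 .
$$
Also $F=-h^\top Lp=-\sum_E(h_j-h_k)(p_j-p_k)$. The Cauchy–Schwarz inequality yields $F^2\le P(-\dot F)$, that is, $1\le\sqrt{P\,(1/F)'}$. Integrating over $[t/4,t/2]$ and using Cauchy–Schwarz again, we get
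$$
F(t/2)\le8\Delta/t^2. \tag{7}
$$
The first claim follows from $\|q(t)\|_1^2\le F(t)\le F(t/2)$.

For the second claim, let $\phi(r)=e^{-(t-r)L}\operatorname{sign}\ddot p(t)$ for $r\in[t/2,t]$. Then $|\phi_j|\le1$, and for each such $r$,
$$
\|\ddot p(t)\|_1=\ddot p(r)^\top\phi(r)=-\sum_E(q_j-q_k)(\phi_j-\phi_k). \tag{8}
$$
For a vector $v$ put $A_v=\sum_E(v_j+v_k)(\phi_j-\phi_k)^2$. Since
$$
\frac d{dr}\phi_j^2=(L\phi^2)_j+\sum_kc_{jk}(\phi_j-\phi_k)^2,
$$
we have $(p^\top\phi^2)'=A_p$ and $(w^\top\phi^2)'=A_w-m^\top\phi^2$. Therefore
$$
\int_{t/2}^tA_p\le1,\qquad\int_{t/2}^tA_w\le F(t)+\int_{t/2}^t(-\dot F)=F(t/2).
$$
Insert into (8) the identity
$$
q_j-q_k=\frac{q_j+q_k}{p_j+p_k}(p_j-p_k)+\frac{2p_jp_k}{p_j+p_k}(h_j-h_k).
$$
Using $(q_j+q_k)^2\le(p_j+p_k)(w_j+w_k)$ and $4p_jp_k\le(p_j+p_k)^2$, we find
$$
\|\ddot p(t)\|_1\le\sqrt{PA_w}+\tfrac12\sqrt{(-\dot F)A_p}.
$$
Integration over $r\in[t/2,t]$ gives
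$$
\tfrac t2\|\ddot p(t)\|_1\le\sqrt{F(t/2)}\,\big(\sqrt{\Delta/2}+\tfrac12\big).
$$
Together with (7), this proves the second claim. ∎

**Lemma 9.** *Let $K=1$, $t_k=2^{k-3}$ and $n\ge1$. Put*
$$
\Gamma_n=1+\Big(\int_{t_0}^{t_{n+1}}\frac{B(t)}t\,dt\Big)^{1/2}+\int_{t_n}^\infty\frac{B(t)}{t^2}\,dt .
$$
*There is an absolute constant $c_1>0$ such that, if $\tau_M\Gamma_n\le c_1$, then (1) is exponentially stable, uniformly over measurable delays in $[0,\tau_M]$.*

*Proof.* We take $c_1\le1/8$, so $\tau_M\le1/8$. Set
$$
y=e_1,\qquad d_j(t)=y(t)-y(t-\tau_j(t)),\qquad D(t)=\|d(t)\|_\infty .
$$
Then $\dot e=-Le-y\mathbf 1+d$. Let $\nu(t)=\max_{[t-\tau_M,t]}\|e\|_\infty$. Below, $C_L$ denotes constants that may depend on $L$ but not on the delays or the initial history.

*Step 1: decomposition.* Let $\mathcal Tv=\int_0^te^{-(t-r)}v(r)\,dr$ and $\mathcal S=I-\mathcal T$. Their transfer functions are $1/(s+1)$ and $s/(s+1)$, so both are contractions on $L^2(0,\infty)$. Variation of constants gives
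$$
y=y^0+\mathcal Sz,\qquad z(t)=(p*d)(t):=\int_0^tp(t-r)^\top d(r)\,dr .
$$
Here $y^0$ is the leader's error in the undelayed system, so $\|\dot y^0\|\le C_L\nu(0)$.

Fix $T>0$ and replace $d$ and $D$ by zero outside $[0,T]$. By causality, the formula for $y$ remains valid on $[0,T]$.

Choose a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define the partition of unity
$$
\chi_0=\chi(t/t_0),\quad \chi_k=\chi(t/t_k)-\chi(t/t_{k-1})\ \ (1\le k\le n),\quad\chi_\infty=1-\chi(t/t_n),
$$
and put $z_k=(\chi_kp)*d$. For $1\le k\le n$, the function $\chi_k$ is supported in $[t_{k-1},t_{k+1}]$. For these $k$ and for $k=\infty$, we have $\|(\chi_kp)''\|_1\le CB(t)/t^2$. Young's inequality gives
$$
\|z_k\|\le t_{k+1}\|D\|,\qquad
\|\ddot z_k\|\le\frac{C\|D\|}{t_k}\int_{t_{k-1}}^{t_{k+1}}\frac Bt\,dt\qquad(1\le k\le n),
$$
$$
\|\ddot z_\infty\|\le C\|D\|\int_{t_n}^\infty\frac B{t^2}\,dt,\qquad \|z_0\|\le\tfrac14\|D\| .
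$$

*Step 2: almost orthogonality.* The functions $z_1,\dots,z_n$ have compact support in $(0,\infty)$. In the manner of Cotlar and Stein, we estimate each cross term separately, moving both derivatives onto the factor with the larger index. Since $\sum_{k\le l}t_{k+1}\le4t_l$,
$$
\Big\|\sum_{k=1}^n\dot z_k\Big\|^2\le2\sum_{1\le k\le l\le n}\|z_k\|\,\|\ddot z_l\|\le C\|D\|^2\int_{t_0}^{t_{n+1}}\frac Bt\,dt .
$$
On $[0,T]$ we have $y=z_0+Y$, where
$$
Y=y^0-\mathcal Tz_0+\mathcal S\Big(\sum_{k=1}^nz_k+z_\infty\Big),\qquad
\dot Y=\dot y^0-\mathcal Sz_0+\mathcal S\sum_{k=1}^n\dot z_k+\mathcal T\ddot z_\infty .
$$
It follows that
$$
\|\dot Y\|\le C_L\nu(0)+C\Gamma_n\|D\|. \tag{9}
$$

*Step 3: closing the loop.* We have $|z_0(t)|\le\int_{t-1/4}^tD$. Hence, for $\tau_M\le t\le T$,
$$
D(t)\le2\int_{t-1/4-\tau_M}^tD+\int_{t-\tau_M}^t|\dot Y| .
$$
On $[0,\tau_M]$, Gronwall's inequality gives $D\le C_L\nu(0)$. Taking $L^2$ norms and using (9), we get
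$$
\|D\|\le C_L\nu(0)+\big(\tfrac34+C\tau_M\Gamma_n\big)\|D\| .
$$
Choose $c_1$ so that $Cc_1\le1/8$. Then $\|D\|\le C_L\nu(0)$, and we may let $T\to\infty$.

Since $\dot e=-(L+\mathbf 1\delta_1^\top)e+d$ has a Hurwitz matrix, the $L^2$ norms of $e$ and $\dot e$ are at most $C_L\nu(0)$. Therefore
$$
\sup_{t\ge0}\nu(t)^2+\int_0^\infty\nu^2\le C_L\nu(0)^2 .
$$
We finish with Datko's argument. The class of delays is invariant under time shifts, so $\nu(t)^2\le C_L\nu(r)^2$ for $r\le t$. Integrating in $r$ gives $t\,\nu(t)^2\le C_L^2\nu(0)^2$. Thus $\nu$ is at least halved over every interval of a certain fixed length, which proves exponential stability. ∎

*Proof of Theorem 7.* Rescaling time reduces both claims to $K=1$.

(i) Since $0\le H\le\ln N$, we have $\Delta\le\ln N$ and, by telescoping,
$$
\int_0^\infty\frac{\Delta(t)}t\,dt\le\ln4\,\ln N .
$$
Take the least $n\ge1$ with $t_n\ge\ln N$. By Lemma 8, the first integral in $\Gamma_n$ is at most $C(n+\ln N)\le C\ln N$. The second is at most $C(1+\ln N)/t_n\le C$. Hence $\Gamma_n\le C\sqrt{\ln N}$, and Lemma 9 applies.

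(ii) Let $R$ be the cyclic shift and $c$ the common weight. Then
$$
L=c(R-I)(R^{-1}-I),\qquad e^{-tL}=e^{ct(R-I)}e^{ct(R^{-1}-I)} .
$$
For $\mu>0$,
$$
(R-I)e^{\mu(R-I)}=\sum_{k\ge0}\frac{k-\mu}\mu\,\frac{e^{-\mu}\mu^k}{k!}R^k .
$$
A Poisson variable with mean $\mu$ has variance $\mu$, so this operator has $\ell^1$ norm at most $\mu^{-1/2}$. The same holds with $R^{-1}$ in place of $R$. Thus $\|Le^{-tL}\|_{1\to1}\le1/t$ and $\|L^2e^{-tL}\|_{1\to1}\le4/t^2$. It follows that $B\le6$ and $\Gamma_1\le C$, so Lemma 9 applies again. ∎

## VI. Example

The rings of Theorem 3 have unequal weights. The same loss occurs with equal weights and degree at most three.

**Proposition 10.** *Consider the complete binary tree of depth $n$, so that $N=2^{n+1}-1$. Place the leader at the root, and give every edge the weight $c=K\sqrt n$. Then, as $n\to\infty$, both $K\tau_{\rm c}$ and $K\tau_{\rm v}$ are of exact order $1/\sqrt{\ln N}$.*

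*Proof.* The lower bounds follow from Theorem 7. For the upper bounds, set $\beta=n^{-1/2}$ and $\omega=K=c\beta$. Let $\phi$ take the value
$$
\phi_k=(1-k/n)e^{\mathrm i\beta k}+\mathrm i\beta2^{-k}
$$
on level $k$. We check that $\|(\mathrm i\omega I+L)\phi\|_\infty\le Cc/n$.

On a level $0<k<n$, we have $(L\phi)_k=c(3\phi_k-2\phi_{k+1}-\phi_{k-1})$. This expression annihilates $2^{-k}$, and
$$
\mathrm i\beta+3-2e^{\mathrm i\beta}-e^{-\mathrm i\beta}=O(\beta^2).
$$
The factor $1-k/n$ contributes $O(c/n)$. At the root, $\mathrm i\beta\phi_0+2(\phi_0-\phi_1)=O(\beta^2)$. At the leaves, both $\phi_n$ and $\phi_{n-1}$ are $O(1/n)$.

Consequently,
$$
1\le|\phi_0|=\big|u(\mathrm i\omega)^\top(\mathrm i\omega I+L)\phi\big|\le\frac M\omega\cdot\frac{Cc}n=\frac{CM}{\sqrt n}.
$$
For large $n$, Lemma 6 applies with $\varepsilon=1/10$ and $\tau_M=C'/(K\sqrt n)$, where $C'$ is a sufficiently large absolute constant. ∎

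**Remark 3.** In the unstable examples of Theorem 3 and Proposition 10, $K\tau_M<\pi/2$ for large $N$. By Remark 1, stability is restored if every agent buffers the broadcast until its age is exactly $\tau_M$. The instability therefore comes from the differences between the delays, and lengthening the shorter ones removes it.

## VII. Conclusion

A delay bound independent of the number of agents holds on all connected undirected graphs when the delay is common and constant. It also holds for agent-dependent time-varying delays on the ring with equal weights. It fails when agent-dependent delays are combined with general weights, even on a ring. The worst-case margin is then $(\pi\sqrt2+o(1))/(K\sqrt{\ln N})$ for constant delays, and it has the same order for time-varying delays. The optimal constant in the time-varying case is not determined here.
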